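# On the Number of Negations in Quantified Propositional Team Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, how many occurrences of the Boolean negation $\sim$ are needed to define a team property in quantified propositional team logic ($\mathsf{QPTL}$, with lax semantics and no dependence atoms). The answer is $\log^* N$, where $N$ is the number of assignments that the property tells apart. The dependence atom with $n$ arguments needs more than $\log^* n$ negations, however long the formula, and it has a definition of polynomial size with $\log^* n+12$. Without quantifiers it needs $\Theta(n)$. The same threshold governs complexity. Truth of sentences of length $n$ with fewer than $\log^* n$ negations is $\mathbf{PSPACE}$-complete, while $\log^* n+k+10$ negations make it hard for the $k$-th level of the exponential hierarchy. Up to polynomial time reductions, $\log^* n+O(1)$ negations capture exactly the exponential hierarchy.

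## 1 Introduction

Markov [14] proved that $\lceil\log(n+1)\rceil$ negation gates suffice for any system of Boolean functions of $n$ variables, and that some systems need that many. Fischer [2] showed that this number can be reached with polynomial overhead in size. For Boolean formulae the corresponding number is $\lceil n/2\rceil$, by Morizumi [15]. We ask the same questions in team semantics.

Hannula, Kontinen, Lück and Virtema [8] showed that truth in $\mathsf{QPTL}$ is $\mathbf{AEXPTIME}(\mathrm{poly})$-complete, and that it is $\Sigma^{\mathrm E}_{k-2}$-hard for sentences with at most $k$ nested negations. Their reduction replaces each dependence atom by a formula that spends three negations on every argument. So the hard sentences have few *nested* negations, but polynomially many negations altogether. We show that the total can be lowered to $\log^* n+O(1)$, and that it cannot go below $\log^* n$ unless $\mathbf{NEXPTIME}=\mathbf{PSPACE}$.

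After fixing notation in Section 2, we prove in Section 3 that one negation increases the distinguishing power of a formula by at most one exponential. This gives unconditional lower bounds for formulae of any length. In Section 4 we construct formulae in which every further negation does gain an exponential. Together these give an analogue of Markov's theorem for every team property (Theorem 4.4), and a tight trade-off between the number and the nesting of negations for the dependence atom (Theorem 4.5). Section 5 locates the jump from $\mathbf{PSPACE}$ to the exponential hierarchy (Theorem 5.5). Section 6 proves an analogue of Fischer's theorem.

To our knowledge, the number of negations has not been studied for team logics before. The closest work is that of Lück and Vilander [13], who bound the *length* of quantifier-free definitions of dependency atoms. Fragments of classical first-order theories with a fixed number of negations are studied in [6].

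We use several known ideas. Galliani [5] and Lück [11] showed that team logics without dependence atoms collapse to Boolean combinations of flat formulae, and Lemma 3.3 is a quantitative version of that collapse. Counting graphs of functions, as we do in Theorem 3.5, comes from the dimension method [10, 13, 7]. Comparing long strings by recursively comparing their positions is familiar from non-elementary lower bounds [16, 3, 12]. The new point in our construction is that a round of this recursion needs only one negation and one copy of the previous formula.

We write $\Sigma^{\mathrm E}_k$ for the class of problems decided in time $2^{n^{O(1)}}$ by alternating machines [1] with at most $k$ blocks of states, the first one existential. Thus $\Sigma^{\mathrm E}_1=\mathbf{NEXPTIME}$. The complements form $\Pi^{\mathrm E}_k$, and the exponential hierarchy is $\bigcup_k\Sigma^{\mathrm E}_k$. All reductions are polynomial time many-one reductions.

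Logarithms are binary, and $\log^{(j)}$ is the $j$-fold logarithm. Put $\exp_0(x)=x$, $\exp_{j+1}(x)=2^{\exp_j(x)}$ and $T(t)=\exp_t(1)$. Then $\log^* n$ is the least $t$ with $T(t)\ge n$.

## 2 Team properties and negations

A *team* with finite domain $D$ is a set $X\subseteq 2^D$ of assignments $s\colon D\to\{0,1\}$. The formulae of $\mathsf{QPTL}$ are generated by
$$\phi::=p\mid\neg p\mid(\phi\wedge\phi)\mid(\phi\vee\phi)\mid{\sim}\phi\mid\exists p\,\phi\mid\forall p\,\phi .$$
We use the lax semantics of [8]:

- A literal holds in $X$ iff it holds under every $s\in X$.
- $X\models\phi\wedge\psi$ iff $X\models\phi$ and $X\models\psi$.
- $X\models\phi\vee\psi$ iff $X=Y\cup Z$ for some $Y\models\phi$ and $Z\models\psi$.
- $X\models{\sim}\phi$ iff $X\not\models\phi$.
- $X\models\exists p\,\phi$ iff $\{s(p\mapsto b)\mid s\in X,\ b\in F(s)\}\models\phi$ for some choice of nonempty sets $F(s)\subseteq\{0,1\}$.
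- $X\models\forall p\,\phi$ iff $\{s(p\mapsto b)\mid s\in X,\ b\in\{0,1\}\}\models\phi$.

A sentence is *true* if $\{\emptyset\}$ satisfies it. The quantifier-free fragment is $\mathsf{PTL}$, the $\sim$-free fragment is $\mathsf{QPL}$, and their intersection is $\mathsf{PL}$.

We use two standard facts (cf. [18, 4]). All formulae are *local*: satisfaction depends only on the restriction of the team to the free variables. Formulae of $\mathsf{QPL}$ are *flat*: they hold in a team iff they hold classically under each of its members.

For flat formulae we use the classical abbreviations $\neg\alpha$, $\alpha\to\beta$, $\top$, $\bot$ and $\bar p=\bar q$, all written in negation normal form. Note that ${\sim}\bot$ says that the team is nonempty.

In a formula of team logic, a *negation* always means an occurrence of $\sim$. We write $\mathrm{neg}(\phi)$ for the number of negations and $|\phi|$ for the number of symbols. The *degree* $\deg(\phi)$ is the largest number of nested negations.

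**Definition 2.1.** A *team property* $P$ over a finite nonempty set $D$ is a set of teams with domain $D$. A formula with free variables in $D$ *defines* $P$ if, among the teams with domain $D$, it holds in exactly the members of $P$. The *inversion complexity* $\mathrm{inv}(P)$ is the least number of negations in a $\mathsf{QPTL}$-formula defining $P$.

For $s,t\in2^D$, write $s\equiv_P t$ if
$$X\cup\{s\}\in P\iff X\cup\{t\}\in P\qquad\text{for all }X\subseteq 2^D .$$
The *index* $N(P)$ is the number of classes of $\equiv_P$.

If $s\in X$ and $s\equiv_P t$, then adding $t$ to $X$ does not affect membership in $P$. Hence $X\in P$ iff the union of the classes that meet $X$ is in $P$.

**Example 2.2.** The atom $\mathrm{dep}_n:=\mathrm{dep}(p_1,\dots,p_n,q)$ says that any two members of the team that agree on $\bar p$ agree on $q$. Let $X$ consist of the single assignment obtained from $s$ by flipping $q$. Then $X\cup\{t\}$ violates the atom iff $t=s$. So the index is $2^{n+1}$.

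The inclusion atom $\bar p\subseteq\bar q$, on $2n$ distinct variables, says that every value of $\bar p$ is also a value of $\bar q$. For $c\neq c'$, the team $\{(c,c')\}$ separates the assignments $(c,c)$ and $(c',c')$. So the index lies between $2^n$ and $4^n$.

## 3 Lower bounds

### 3.1 Unions of terms

Fix a finite set $V$ containing all variables, free or bound, of the formulae under consideration. By locality we may take all teams to have domain $V$. For $A\subseteq2^V$, let $\exists_pA$ be the set of $s$ with $s(p\mapsto b)\in A$ for some $b$. Define $\forall_pA$ likewise with "for both $b$".

A *term* is a team property of the form
$$[A;B_1,\dots,B_e]:=\{X\subseteq A\mid X\cap B_j\ne\emptyset\text{ for }j=1,\dots,e\},\qquad B_1,\dots,B_e\subseteq A .$$
We call the sets $B_j$ its *demands*. If two teams belong to a term, so does their union. We read $\wedge$, $\vee$, $\exists p$ and $\forall p$ as operations on team properties.

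**Lemma 3.1** (cf. [5, 11]). *The four operations distribute over unions of team properties in each argument. Moreover,*
$$\begin{aligned}
[A;(B_i)_i]\wedge[A';(B'_j)_j]&=[A\cap A';\ (B_i\cap A')_i,\ (B'_j\cap A)_j],\\
[A;(B_i)_i]\vee[A';(B'_j)_j]&=[A\cup A';\ (B_i)_i,\ (B'_j)_j],\\
\exists p\,[A;(B_i)_i]&=[\exists_pA;\ (\exists_pB_i)_i],\\
\forall p\,[A;(B_i)_i]&=[\forall_pA;\ (\forall_pA\cap\exists_pB_i)_i].
\end{aligned}$$

*Proof.* Each operation asks for one suitable team from each argument, which gives distributivity. The first and last identities, and the inclusions from left to right in the other two, follow directly from the semantics.

If $X$ belongs to the right side of the second identity, split it into $X\cap A$ and $X\cap A'$. If it belongs to the right side of the third, take $F(s)=\{b\mid s(p\mapsto b)\in A\}$. In both cases the demands are met because $B_i\subseteq A$ and $B'_j\subseteq A'$. ∎

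Every formula has a unique decomposition $\phi=C[{\sim}\psi_1,\dots,{\sim}\psi_l]$, where the *context* $C$ contains no negation and each of its $l\ge0$ holes occurs once. We call $\psi_1,\dots,\psi_l$ the *children* of $\phi$. Thus
$$\mathrm{neg}(\phi)=\sum_{i=1}^l(\mathrm{neg}(\psi_i)+1).\tag{1}$$

**Definition 3.2.** Let $\|\sigma\|$ be the number of ones in a bit string $\sigma$. By recursion on the degree, put
$$m(\phi):=\sum_{i=1}^l w(\psi_i),\qquad
S(\phi):=\begin{cases}\{1^{m(\phi)}\}&\text{if }\deg(\phi)\le1,\\ \{0,1\}^{m(\phi)}&\text{otherwise,}\end{cases}\qquad
w(\phi):=\sum_{\sigma\in S(\phi)}(1+\|\sigma\|).$$
The members of $S(\phi)$ are the *patterns* of $\phi$.

If $\deg(\phi)\le1$, then $m(\phi)=\mathrm{neg}(\phi)$ and $w(\phi)=\mathrm{neg}(\phi)+1$. Otherwise $m:=m(\phi)\ge2$, and
$$2w(\phi)=2^m(m+2)\le2^{2m}.\tag{2}$$
In both cases $m(\phi)\le w(\phi)$. These numbers do not depend on the size of the contexts.

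**Lemma 3.3.** *Let $\phi\in\mathsf{QPTL}$.*

1. *There are terms $\tau_\sigma$ with $\|\sigma\|$ demands, for $\sigma\in S(\phi)$, and a set of* admissible *patterns, such that $X\models\phi$ iff $X\in\tau_\sigma$ for some admissible $\sigma$.*
2. *There are a list of $w(\phi)$ subsets of $2^V$, the* tests *of $\phi$, and a Boolean function $F_\phi$, such that $X\models\phi$ iff $F_\phi(o_\phi(X))=1$. Here $o_\phi(X)\in\{0,1\}^{w(\phi)}$ records which tests $X$ meets.*

*Proof.* First we derive (2) from (1) for the same formula. For each pattern $\sigma$, with $\tau_\sigma=[A_\sigma;(B_{\sigma,j})_j]$, take as tests the set $2^V\setminus A_\sigma$ and all the sets $B_{\sigma,j}$. This gives $w(\phi)$ tests. Let $F_\phi$ be $1$ iff, for some admissible $\sigma$, the bit of $2^V\setminus A_\sigma$ is $0$ and the bits of all $B_{\sigma,j}$ are $1$.

We prove (1) by induction on the degree. A literal defines a term without demands. By Lemma 3.1, so does every formula of degree $0$. Such a formula has one pattern, which we declare admissible. It has one test, and $F_\phi(o)=1$ iff $o=0$.

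Now let $\phi=C[{\sim}\psi_1,\dots,{\sim}\psi_l]$ with $l\ge1$. For $\sigma_i\in\{0,1\}^{w(\psi_i)}$, the teams with $o_{\psi_i}(X)=\sigma_i$ form a term with $\|\sigma_i\|$ demands. Its first component $A$ is the complement of the union of the tests with bit $0$. Its demands are the intersections of $A$ with the tests with bit $1$. The property defined by ${\sim}\psi_i$ is the union of these terms over all $\sigma_i$ with $F_{\psi_i}(\sigma_i)=0$.

For $\sigma=\sigma_1\cdots\sigma_l$, insert the corresponding terms into $C$ and evaluate by Lemma 3.1. Each hole occurs once, so the result is a term $\tau_\sigma$ with $\|\sigma\|$ demands. Call $\sigma$ admissible if $F_{\psi_i}(\sigma_i)=0$ for all $i$. By distributivity, $\phi$ defines the union of the $\tau_\sigma$ with $\sigma$ admissible.

Finally, if $\deg(\phi)=1$, then all children have degree $0$, and the only admissible string is $1^{m(\phi)}$. So every admissible string lies in $S(\phi)$. ∎

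### 3.2 One exponential per negation

**Lemma 3.4.** *Let $\phi\in\mathsf{QPTL}$ and $r=\mathrm{neg}(\phi)$.*

1. *$2m(\phi)\le T(r)$ and $2w(\phi)\le T(r+1)$.*
2. *If $\deg(\phi)\le d$ and $d\ge2$, then $2m(\phi)\le\exp_{d-2}(2r)$.*

*Proof.* The functions $T$ and $\exp_j$ are superadditive on the positive integers. For $T$ this follows from $T(t+1)\ge2T(t)$, and for $\exp_j$ from $2^a+2^b\le2^{a+b}$. Let $r_i$ be the number of negations of the $i$-th child.

For the first claim, induction and equation (1) give
$$2m(\phi)\le\sum_iT(r_i+1)\le T(r).$$
If $\deg(\phi)\le1$, then $2w(\phi)=2r+2\le T(r+1)$. Otherwise inequality (2) gives $2w(\phi)\le2^{T(r)}=T(r+1)$.

We prove the second claim by induction on $d$, together with the bound $2w(\phi)\le\exp_{d-1}(2r+2)$. The latter is an equality for $d=1$. For $d\ge2$ the children have degree at most $d-1$, so
$$2m(\phi)\le\sum_i\exp_{d-2}(2r_i+2)\le\exp_{d-2}(2r).$$
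The bound on $w(\phi)$ follows by the same two cases as before. ∎

**Theorem 3.5.** *Let $\phi\in\mathsf{QPTL}$ have $r$ negations.*

1. *If $\phi$ defines $P$, then $r\ge\log^*N(P)-2$.*
2. *If $\phi$ defines $\mathrm{dep}_n$, then $r\ge\log^*(n+1)+1$. If in addition $\deg(\phi)\le d$ with $d\ge2$, then $\exp_{d-2}(2r)\ge2^{n+1}$.*

*Proof.* Extend assignments to $V$ by giving all further variables the value $0$.

Two assignments that lie in the same tests of $\phi$ are $\equiv_P$-equivalent, by Lemma 3.3. Hence $N(P)\le2^{w(\phi)}\le T(r+2)$, which proves the first claim.

The graphs of the $2^{2^n}$ Boolean functions of $\bar p$ all satisfy $\mathrm{dep}_n$, and the union of two distinct graphs does not. Terms are closed under unions, so no two graphs lie in the same admissible term. There are at most $2^{m(\phi)}$ patterns, and therefore $m(\phi)\ge2^n$. Lemma 3.4 now gives $T(r)\ge2^{n+1}$, that is, $T(r-1)\ge n+1$. It also gives the bound for degree $d$. ∎

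### 3.3 Formulae without quantifiers

For comparison we show that $\mathsf{PTL}$ needs far more negations.

**Proposition 3.6.**

1. *If a $\mathsf{PTL}$-formula with $r\ge1$ negations defines $P$, then $N(P)\le2^{5r}$. The least number of negations in a $\mathsf{PTL}$-definition of $\mathrm{dep}_n$ is $\Theta(n)$.*
2. *All but a vanishing fraction of the team properties over $n$ variables need $\Omega(2^{2^n-n})$ negations in $\mathsf{PTL}$.*

*Proof.* We claim that a $\mathsf{PTL}$-formula $\phi$ with $r\ge1$ negations is equivalent to a formula $\beta\vee(\gamma\wedge\chi)$. Here $\beta,\gamma\in\mathsf{PL}$, and $\chi$ is built with $\wedge$, $\vee$ and $r$ negations from at most $5r-4$ occurrences of $\mathsf{PL}$-formulae.

We use induction on $\phi$. A flat conjunct or disjunct $\alpha$ is absorbed by
$$\begin{aligned}
\alpha\wedge(\beta\vee(\gamma\wedge\chi))&\equiv(\alpha\wedge\beta)\vee((\alpha\wedge\gamma)\wedge\chi),\\
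\alpha\vee(\beta\vee(\gamma\wedge\chi))&\equiv(\alpha\vee\beta)\vee(\gamma\wedge\chi).
\end{aligned}$$
In the other cases take $\beta=\bot$ and $\gamma=\top$, and obtain $\chi$ from $\phi$ by rewriting its immediate subformulae that contain negations. The number of occurrences in $\chi$ is then:

- $1$, if $\phi$ is the negation of a $\mathsf{PL}$-formula;
- at most $5(r-1)-2$, if $\phi$ is any other negation;
- at most $(5r_1-2)+(5r_2-2)$, if $\phi$ combines formulae with $r_1,r_2\ge1$ negations.

This proves the claim.

Colour each assignment by the truth values of the fewer than $5r$ flat components. By induction, satisfaction depends only on the set of colours in a team. In the case of $\vee$, a split of one team transfers to any team with the same colours: put each assignment on every side where its colour occurs. Hence $N(P)\le2^{5r}$.

As $\mathrm{dep}_n$ is not flat, Example 2.2 shows that it needs at least $(n+1)/5$ negations. The definition in [8] has $O(n)$.

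The claim also shows that formulae with at most $r$ negations define at most $2^{O(r)}\cdot(2^{2^n})^{5r}=2^{O(r2^n)}$ properties over $n$ variables. There are $2^{2^{2^n}}$ such properties, which gives the second statement. ∎

## 4 Definitions with few negations

The upper bounds all rest on one gadget. Let $a,b\ge1$. A *selector of type $(a,b)$* is a formula $\kappa(x_1,\dots,x_a,z_1,\dots,z_b)$ that holds in a nonempty team iff

- every $x_i$ is constant in the team, and
- every $z_j$ has value $1$ in some member of the team.

Its behaviour on the empty team is arbitrary. The *direct selector*
$$\bigwedge_{i=1}^a{\sim}({\sim}x_i\wedge{\sim}\neg x_i)\ \wedge\ \bigwedge_{j=1}^b{\sim}\neg z_j$$
has degree $2$ and $3a+b$ negations.

For a selector $\kappa$ and flat formulae $\alpha,\beta_1,\dots,\beta_b$ that do not contain $\bar z$, put
$$\mathrm{Sel}_\kappa(\alpha;\beta_1,\dots,\beta_b):=\exists\bar x\,\exists\bar z\,\Big(\kappa\wedge\alpha\wedge\bigwedge_{j=1}^b(z_j\to\beta_j)\Big).$$
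This formula has the same degree and the same number of negations as $\kappa$. The variables $\bar x,\bar z$ are always chosen outside the domain of the team in which it is evaluated.

**Lemma 4.1.** *A nonempty team $X$ satisfies $\mathrm{Sel}_\kappa(\alpha;\bar\beta)$ iff there is $c\in\{0,1\}^a$ such that*

- *$s(\bar x\mapsto c)$ satisfies $\alpha$ for every $s\in X$, and*
- *for each $j$, $s(\bar x\mapsto c)$ satisfies $\beta_j$ for some $s\in X$.*

*Proof.* A team that witnesses the quantifiers restricts to $X$, and so is nonempty. Since it satisfies $\kappa$, it gives $\bar x$ a constant value $c$, and for each $j$ it has a member with $z_j=1$. Both conditions follow by flatness.

Conversely, given $c$, extend each $s\in X$ by giving $\bar x$ the value $c$ and each $z_j$ the truth value of $\beta_j$. ∎

The next lemma is the main step. A team fails the selector condition for one of only $a+b$ reasons, and an exponentially smaller selector can choose the reason.

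**Lemma 4.2.** *Let $\kappa'$ be a selector of type $(a',2)$, and let $a+b\le2^{a'}$. Then there is a selector $\kappa$ of type $(a,b)$ with*
$$\mathrm{neg}(\kappa)=\mathrm{neg}(\kappa')+1,\qquad\deg(\kappa)=\deg(\kappa')+1,\qquad|\kappa|=|\kappa'|+O((a+b)a').$$

*Proof.* Rename the variables of $\kappa'$ away from $\bar x,\bar z$, and let $\bar y$ be the $a'$ variables that it requires to be constant. Choose distinct strings $c_1,\dots,c_a,c'_1,\dots,c'_b\in\{0,1\}^{a'}$, and put
$$\alpha:=\bigvee_{i=1}^a(\bar y=c_i)\ \vee\ \bigvee_{j=1}^b(\bar y=c'_j\wedge\neg z_j),$$
$$\beta_1:=\bigwedge_{i=1}^a(\bar y=c_i\to x_i),\qquad\beta_2:=\bigwedge_{i=1}^a(\bar y=c_i\to\neg x_i).$$

Consider the conditions of Lemma 4.1 in a nonempty team. For the value $c_i$ they say that $x_i$ takes both truth values. For the value $c'_j$ they say that $z_j$ is $0$ throughout. For any other value they fail. So $\kappa:={\sim}\mathrm{Sel}_{\kappa'}(\alpha;\beta_1,\beta_2)$ is a selector of type $(a,b)$. ∎

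**Lemma 4.3.** *Let $1\le a,b\le n$. In time polynomial in $n$ one can construct*

1. *a selector of type $(a,b)$ with at most $\log^*n+10$ negations;*
2. *for each fixed $d\ge2$ and all large $n$, a selector of type $(a,b)$ with degree at most $d$ and $O(\log^{(d-2)}n)$ negations.*

*Proof.* If $n\le2$, the direct selector has at most $8$ negations. For larger $n$ it suffices to show, by induction on $t\ge2$, that $t+10$ negations are enough whenever $a+b\le2T(t)$.

Suppose that $a+b\le8$, as is the case for $t=2$. Apply Lemma 4.2 to the direct selector of type $(3,2)$. The result has $12$ negations.

Otherwise $t\ge3$. Put $a':=\lceil\log(a+b)\rceil$. Since $T(t-1)\ge4$,
$$a'+2\le T(t-1)+3\le2T(t-1).$$
So there is a selector of type $(a',2)$ with at most $t+9$ negations, and Lemma 4.2 adds one. The sum $a+b$ decreases at each such step, so the construction takes polynomial time.

For the second part, pass from $(a,b)$ to $(\lceil\log(a+b)\rceil,2)$ exactly $d-2$ times, and then use the direct selector. ∎

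**Theorem 4.4.** *Every team property $P$ satisfies*
$$\log^*N(P)-2\ \le\ \mathrm{inv}(P)\ \le\ \log^*N(P)+12 .$$

*Proof.* The lower bound is Theorem 3.5. For the upper bound, note that $P$ and its complement have the same index. It therefore suffices to use $\log^*N+11$ negations when $\emptyset\notin P$, where $N=N(P)$.

Let $\gamma_1,\dots,\gamma_N\in\mathsf{PL}$ define the classes of $\equiv_P$. Let $\rho(x_1,\dots,x_N)\in\mathsf{PL}$ be true at $c$ iff the union of the classes $j$ with $c_j=1$ belongs to $P$. Take a selector $\kappa$ of type $(N,N)$ from Lemma 4.3, and put
$$\alpha:=\rho\wedge\bigwedge_{j=1}^N(\gamma_j\to x_j),\qquad\beta_j:=x_j\to\gamma_j .$$

For nonempty $X$, the conditions of Lemma 4.1 say that $\rho(c)$ holds and that $c$ marks exactly the classes that meet $X$. Such a $c$ exists iff $X\in P$. Hence $\mathrm{Sel}_\kappa(\alpha;\bar\beta)\wedge{\sim}\bot$ defines $P$. ∎

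Since $N(P)\le2^n$ for a property over $n$ variables, $\log^*n+13$ negations always suffice. Without quantifiers, almost all properties need doubly exponentially many, by Proposition 3.6. By Example 2.2, the inclusion atom has inversion complexity $\log^*n\pm O(1)$. For the dependence atom we can also control size and degree.

**Theorem 4.5.** *Let $n\ge2$.*

1. *$\log^*(n+1)+1\le\mathrm{inv}(\mathrm{dep}_n)\le\log^*n+12$, and a definition meeting the upper bound can be computed in time polynomial in $n$.*
2. *Among the definitions of $\mathrm{dep}_n$ of degree at most $d$, the least number of negations is $\Theta(2^n)$ for $d=2$, and $\Theta(\log^{(d-3)}n)$ for each fixed $d\ge3$.*

*Proof.* All lower bounds follow from Theorem 3.5. For a selector $\kappa$ of type $(n,2)$, Lemma 4.1 gives
$$\mathrm{dep}(\bar p,q)\ \equiv\ {\sim}\Big({\sim}\bot\wedge\mathrm{Sel}_\kappa\big(\top;\ \bar p=\bar x\wedge q,\ \ \bar p=\bar x\wedge\neg q\big)\Big).$$
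The first part of Lemma 4.3 yields the first claim. Its second part, used with degree $d-1$, yields the upper bound for $d\ge3$. For $d=2$ use
$$\bigwedge_{c\in\{0,1\}^n}{\sim}\big({\sim}(\bar p=c\to q)\wedge{\sim}(\bar p=c\to\neg q)\big).\qquad∎$$

## 5 Complexity of sentences with few negations

For $h\in\mathbb Z$, let $\mathrm{TRUE}_h$ be the set of true $\mathsf{QPTL}$-sentences $\phi$ with $\mathrm{neg}(\phi)\le\log^*|\phi|+h$.

### 5.1 Upper bounds

**Lemma 5.1.** *Given $\phi\in\mathsf{QPTL}$ with variables in $V$, and read-only access to a team $X\subseteq2^V$, one can decide $X\models\phi$ in space polynomial in $|\phi|+|V|+m(\phi)$.*

*Proof.* We evaluate the construction of Lemma 3.3 without writing it down. Call the children of $\phi$, their children, and so on, the *descendants* of $\phi$. Every descendant $\psi$ satisfies $m(\psi)\le w(\psi)\le m(\phi)$. So the patterns of $\phi$ and of its descendants, and the arguments of the functions $F_\psi$, have at most $m(\phi)$ bits. A test is named by a pattern and a counter, and we order the tests lexicographically by their names.

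*Admissibility.* To decide whether a pattern is admissible, evaluate $F_\psi$ for each child $\psi$. To evaluate $F_\psi$, run through the patterns of $\psi$, decide their admissibility recursively, and inspect the corresponding bits.

*Membership.* To decide whether an assignment lies in $A_\sigma$ or in $B_{\sigma,j}$, follow the identities of Lemma 3.1 down the context. At a connective or a quantifier, this raises a bounded number of membership questions about the terms directly below. At a hole, it raises at most $m(\phi)$ questions about the tests of a child, which are answered recursively.

Both recursions have depth $O(|\phi|)$. Each call stores an assignment, $O(m(\phi))$ further bits and some counters.

Finally, run through the admissible patterns $\sigma$ of $\phi$. For each one, scan $X$ to check that $X\subseteq A_\sigma$ and that $X$ meets every $B_{\sigma,j}$. ∎

**Lemma 5.2.** *$\mathrm{TRUE}_h\in\mathbf{PSPACE}$ for $h<0$, and $\mathrm{TRUE}_h\in\Sigma^{\mathrm E}_{h+1}$ for $h\ge0$.*

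*Proof.* Let $\phi$ be the input and $V$ its set of variables. Put $n=|\phi|\ge2$ and $t=\log^*n$. Reject if $\phi$ has more than $t+h$ negations. By locality, $\phi$ is true iff it holds in a singleton team with domain $V$.

If a subformula $\psi$ has at most $t-1$ negations, then Lemma 3.4 gives $m(\psi)\le T(t-1)<n$. By Lemma 5.1, $X\models\psi$ can then be decided in space $n^{O(1)}$, and hence in deterministic time $2^{n^{O(1)}}$. This settles the case $h<0$.

Now let $k\ge1$. We show by induction on $k$ that, for subformulae $\psi$ with at most $t-1+k$ negations, $X\models\psi$ can be decided in time $2^{n^{O(1)}}$ with $k$ blocks, the first one existential.

Guess a team for every node of the context of $\psi$, with $X$ at the root. Check the literals, and check that the teams at each connective and quantifier are related as the semantics requires. It remains to verify that every child fails in the team guessed for its hole.

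Each child has at most $t-2+k$ negations. If $k=1$, evaluate the children deterministically. If $k>1$, choose a child universally and run the dual of the procedure for $k-1$. Taking $k=h+1$ proves the lemma. ∎

### 5.2 Quantifying over Boolean functions

A *$k$-block formula* is a formula of second-order propositional logic of the form
$$\Psi=\exists\bar g_1\,\neg\exists\bar g_2\cdots\neg\exists\bar g_k\ \forall\bar u\ \theta .$$
Here the $\bar g_i$ are tuples of distinct symbols for Boolean functions. The matrix $\theta$ is a Boolean combination of variables from $\bar u$ and of applications of function symbols to variables from $\bar u$. We allow one free function symbol $f$. The semantics is classical.

**Proposition 5.3** ([8, Theorem 3.11]). *For every $k\ge1$, truth of $k$-block sentences is $\Sigma^{\mathrm E}_k$-hard.*

The cited theorem states that truth of $\Sigma_k$-ADQBF is $\Sigma^{\mathrm E}_k$-complete for odd $k$, and that truth of $\Pi_k$-ADQBF is $\Pi^{\mathrm E}_k$-complete for even $k$. With the Skolem functions written out, the former instances are $k$-block sentences and the latter are negations of $k$-block sentences.

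The translation in [8] uses a dependence atom for each function symbol. We cannot afford this, since each atom would cost about $\log^*n$ negations. Instead we read a function off an arbitrary team, as is done for oracles in [9], and evaluate the whole matrix with a single selector.

**Lemma 5.4.** *Let $\Psi$ be a $k$-block formula, and let $\bar v$ be a tuple of distinct variables whose length is the arity of $f$ (empty if $f$ is absent). One can compute in polynomial time a $\mathsf{QPTL}$-formula $\eta(\bar v)$ with*
$$|\eta|\ge|\Psi|\qquad\text{and}\qquad\mathrm{neg}(\eta)\le\log^*|\Psi|+k+10$$
*that has the following property. A nonempty team $X$ with domain $\bar v$ satisfies $\eta$ iff $\Psi$ is true when $f$ is the characteristic function of $X$.*

*Proof.* We may assume that $\bar u$ and $\bar v$ are disjoint. Take a fresh tuple $\bar y$ whose length is the largest arity of a quantified function symbol. For each such symbol $g$, take a fresh variable $q_g$, and let $\bar y_g$ be the prefix of $\bar y$ whose length is the arity of $g$. Let $\bar q_i$ list the variables $q_g$ for $g$ in $\bar g_i$.

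A team $Y$ whose domain contains $\bar y$ and $q_g$ *represents* the function
$$g^Y(c)=1\iff\text{some }s\in Y\text{ has }s(\bar y_g)=c\text{ and }s(q_g)=1 .$$
It represents $f$ by the characteristic function of its restriction to $\bar v$.

*The matrix.* Replace the function applications in $\theta$ by fresh variables $e_1,\dots,e_b$, and call the result $\theta_0(\bar u,\bar e)$. If the $j$-th application is $g(\bar u_j)$ with $g$ quantified, put $\delta_j:=(\bar y_g=\bar u_j)\wedge q_g$. If it is $f(\bar u_j)$, put $\delta_j:=(\bar v=\bar u_j)$. Once a value for $\bar u$ is fixed, the $j$-th application evaluates to $1$ under the represented functions iff some member of the team satisfies $\delta_j$.

Take a selector $\kappa$ of type $(|\Psi|,|\Psi|)$ from the first part of Lemma 4.3, named so that $\bar u$ and $\bar e$ are among its variables $\bar x$. Put
$$\alpha:=\neg\theta_0\wedge\bigwedge_{j=1}^b(\delta_j\to e_j),\qquad\beta_j:=e_j\to\delta_j\quad(j\le b),$$
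and $\beta_j:=\top$ for $j>b$. Let $\chi:=\mathrm{Sel}_\kappa(\alpha;\bar\beta)$.

By Lemma 4.1, a nonempty team satisfies $\chi$ iff there are values for $\bar u$ and $\bar e$ such that $\theta_0$ is false and each $e_j$ is the value of the $j$-th application. So ${\sim}\chi$ holds iff the represented functions satisfy $\forall\bar u\,\theta$.

*The prefix.* Define
$$\eta:=\forall\bar y\ \exists\bar q_1\,{\sim}\exists\bar q_2\cdots{\sim}\exists\bar q_k\,{\sim}\chi .$$
Since $X$ is nonempty, every value of $\bar y$ occurs in every team reached after $\forall\bar y$. The block $\exists\bar q_i$ therefore has three properties:

- It does not change the functions already represented, because the new team restricts to the old one.
- Every team it can produce represents some interpretation of $\bar g_i$.
- Every interpretation of $\bar g_i$ is represented by some team it can produce. To obtain the function $G$ for $g$, give $q_g$ the value $G(s(\bar y_g))$ in each assignment $s$.

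By induction from the innermost block outwards, each block $\exists\bar q_i$ thus acts as $\exists\bar g_i$. Hence $X\models\eta$ iff $\Psi$ is true.

There are $k$ negations outside $\kappa$. Moreover $|\eta|\ge|\Psi|$, because $\chi$ quantifies $2|\Psi|$ variables. ∎

**Theorem 5.5.** *Let $h\in\mathbb Z$.*

1. *If $h<0$, then $\mathrm{TRUE}_h$ is $\mathbf{PSPACE}$-complete.*
2. *If $h\ge0$, then $\mathrm{TRUE}_h\in\Sigma^{\mathrm E}_{h+1}$.*
3. *If $h\ge11$, then $\mathrm{TRUE}_h$ is $\Sigma^{\mathrm E}_{h-10}$-hard.*

*Consequently, a language belongs to the exponential hierarchy iff it reduces to $\mathrm{TRUE}_h$ for some $h$.*

*Proof.* The upper bounds are Lemma 5.2. For $h<0$, pad a $\mathsf{QPL}$-sentence with true conjuncts to length at least $T(-h)$. This reduces truth of quantified Boolean formulae, which is $\mathbf{PSPACE}$-hard [17], to $\mathrm{TRUE}_h$.

For $h\ge11$, apply Lemma 5.4 to $k$-block sentences with $k=h-10$. The resulting sentence $\eta$ has at most $\log^*|\eta|+h$ negations, so hardness follows from Proposition 5.3.

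The last statement holds because each class $\Sigma^{\mathrm E}_k$ is closed under reductions. ∎

## 6 Generalized dependence atoms

The formulae of Theorem 4.4 can be very long. We now show that the negations of a given formula can be reduced efficiently, even when it contains generalized dependence atoms.

An $n$-ary *generalized atom* is a set of $n$-ary Boolean relations. Applied to $\bar p$, it holds in $X$ iff it contains the relation $\{s(\bar p)\mid s\in X\}$. We write $\mathsf{QPTL}(\mathcal G)$ for the extension of $\mathsf{QPTL}$ by the atoms in $\mathcal G$. Atoms have degree $0$.

Call a classical formula *elementary* if it is built from variables and applications of function symbols to variables, using $\wedge$, $\vee$, $\neg$ and propositional quantifiers. Call $\mathcal G$ *efficiently existential* if two conditions hold:

- Every atom in $\mathcal G$ holds in the empty team.
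- From an occurrence of an atom one can compute in polynomial time a formula $\exists\bar g\,\mu$, with $\mu$ elementary, that defines the atom in terms of the characteristic function of the relation.

The second condition is a prenex form of the hypothesis on $\mathsf{ESO}_2$-definable atoms in [8, Section 5]. The dependence, inclusion and independence atoms satisfy both conditions, with $\bar g$ empty.

**Theorem 6.1.** *Let $\mathcal G$ be efficiently existential. Every $\phi\in\mathsf{QPTL}(\mathcal G)$ can be translated in polynomial time into an equivalent $\mathsf{QPTL}$-formula with at most*
$$\log^*|\phi|+\deg(\phi)+O(1)$$
*negations. The constant depends only on $\mathcal G$.*

*Proof.* Let $\bar v$ list all variables of $\phi$, and let $d=\deg(\phi)$. As in [8, Lemma 5.3], translate each subformula $\psi$ into a second-order formula $\psi^*(f)$. It says that the team with characteristic function $f$ satisfies $\psi$:
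$$\begin{aligned}
\ell^*(f)&:=\forall\bar v\,(f(\bar v)\to\ell)\qquad\text{for a literal }\ell,\\
({\sim}\psi)^*(f)&:=\neg\psi^*(f),\\
(\psi\wedge\chi)^*(f)&:=\psi^*(f)\wedge\chi^*(f),\\
(\psi\vee\chi)^*(f)&:=\exists g\,\exists g'\,\big(\forall\bar v\,(f(\bar v)\leftrightarrow(g(\bar v)\vee g'(\bar v)))\wedge\psi^*(g)\wedge\chi^*(g')\big),\\
(\exists p\,\psi)^*(f)&:=\exists g\,\big(\forall\bar v\,((\exists p\,g(\bar v))\leftrightarrow\exists p\,f(\bar v))\wedge\psi^*(g)\big),\\
(\forall p\,\psi)^*(f)&:=\exists g\,\big(\forall\bar v\,(g(\bar v)\leftrightarrow\exists p\,f(\bar v))\wedge\psi^*(g)\big).
\end{aligned}$$
An atom on $\bar p$ with definition $\exists\bar g\,\mu(g_0,\bar g)$ becomes
$$\exists g_0\,\exists\bar g\,\big(\forall\bar w\,(g_0(\bar w)\leftrightarrow\exists\bar v\,(f(\bar v)\wedge\bar p=\bar w))\wedge\mu\big).$$
The variables $\bar w$ and all quantified function symbols are fresh. Each clause restates the corresponding clause of the semantics.

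The formula $\phi^*(f)$ has polynomial size. It is built from elementary formulae using $\wedge$, $\neg$ and existential function quantifiers, each of which lies under at most $d$ negations. Move the function quantifiers to the front, placing those under exactly $j$ negations in block $j+1$. The result can be written as
$$\exists\bar g_1\,\neg\exists\bar g_2\cdots\neg\exists\bar g_{d+1}\ \mu'$$
with $\mu'$ elementary.

Bring $\mu'$ into prenex form $Q_1u_1\cdots Q_lu_l\,\theta'$. With a fresh function symbol $g'_i$ for each existential $u_i$, this is equivalent to
$$\exists\bar g'\,\forall\bar u\,\Big(\bigwedge_{i\,:\,Q_i=\exists}\big(u_i\leftrightarrow g'_i(u_1,\dots,u_{i-1})\big)\to\theta'\Big).$$
Merging $\bar g'$ into the last block gives a $(d+1)$-block formula $\Psi$ of polynomial size.

Let $\eta$ be the formula that Lemma 5.4 provides for $\Psi$, preceded by universal quantifiers for the variables of $\bar v$ that are not free in $\phi$. By locality, $\eta$ and $\phi$ agree on nonempty teams.

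Whether $\emptyset\models\phi$ can be computed bottom-up. On the empty team, literals and atoms hold, both binary connectives act as conjunction, and quantifiers have no effect. Output $\eta\wedge{\sim}\bot$ if $\emptyset\not\models\phi$, and ${\sim}({\sim}\eta\wedge{\sim}\bot)$ otherwise.

The output has at most $\log^*|\Psi|+d+14$ negations, and $\log^*|\Psi|\le\log^*|\phi|+O(1)$. ∎

The term $\log^*|\phi|$ is needed unconditionally, by Theorem 3.5. The term $\deg(\phi)$ is needed in addition to it, unless two levels of the exponential hierarchy coincide.

**Corollary 6.2.** *Fix $d\ge4$. Suppose that every $\mathsf{QPTL}$-sentence $\phi$ of degree at most $d$ can be translated in polynomial time into an equivalent $\mathsf{QPTL}$-sentence with at most $\log^*|\phi|+d-4$ negations. Then $\Sigma^{\mathrm E}_{d-2}=\Sigma^{\mathrm E}_{d-3}$.*

*Proof.* Truth of sentences of degree at most $d$ is $\Sigma^{\mathrm E}_{d-2}$-hard [8, Proposition 4.12]. Pad the output of the translation to length at least $|\phi|$. This reduces that problem to $\mathrm{TRUE}_{d-4}$, which lies in $\Sigma^{\mathrm E}_{d-3}$ by Theorem 5.5. ∎

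## 7 Summary

Up to an additive constant in their number, each negation in $\mathsf{QPTL}$ is worth exactly one exponential. Lemma 3.4 shows that it is worth no more, and Lemma 4.2 that it is worth no less. Figure 1 collects the consequences for definability.

| Property | Formulae allowed | Number of negations |
|---|---|---|
| any $P$ | $\mathsf{QPTL}$ | $\log^*N(P)\pm O(1)$ |
| almost all $P$ over $n$ variables | $\mathsf{PTL}$ | $\Omega(2^{2^n-n})$ |
| $\mathrm{dep}_n$ | $\mathsf{QPTL}$ | $\log^*n+O(1)$ |
| $\mathrm{dep}_n$ | $\mathsf{QPTL}$, degree at most $d$ (fixed $d\ge3$) | $\Theta(\log^{(d-3)}n)$ |
| $\mathrm{dep}_n$ | $\mathsf{QPTL}$, degree at most $2$ | $\Theta(2^n)$ |
| $\mathrm{dep}_n$ | $\mathsf{PTL}$ | $\Theta(n)$ |

*Figure 1: The least number of negations in a definition.*

For the truth problem, every level of the exponential hierarchy is reached with $\log^*n+O(1)$ negations, while fewer than $\log^*n$ give only $\mathbf{PSPACE}$. We do not claim that the additive constants are optimal. In particular, Theorem 5.5 does not determine the exact level of $\mathrm{TRUE}_h$ for a given $h\ge0$. Unless $\mathbf{NEXPTIME}=\mathbf{PSPACE}$, the least $h$ for which this problem is $\mathbf{NEXPTIME}$-hard lies between $0$ and $11$, and we leave its value open.

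## References

[1] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.

[2] M. J. Fischer. *Lectures on network complexity.* Technical Report YALEU/DCS/TR-1104, Yale University, 1974, revised 1996.

[3] M. Frick and M. Grohe. The complexity of first-order and monadic second-order logic revisited. *Ann. Pure Appl. Logic* 130, 2004.

[4] P. Galliani. Inclusion and exclusion dependencies in team semantics: on some logics of imperfect information. *Ann. Pure Appl. Logic* 163, 2012.

[5] P. Galliani. On strongly first-order dependencies. arXiv:1403.3698, 2014.

[6] C. Haase, A. Mansutti and A. Pouly. On polynomial-time decidability of k-negations fragments of first-order theories. arXiv:2407.18420, 2024.

[7] M. Häggblom, M. Hirvonen and J. Väänänen. Expressibility and inexpressibility in propositional team logics. arXiv:2512.15680, 2025.

[8] M. Hannula, J. Kontinen, M. Lück and J. Virtema. On quantified propositional logics and the exponential time hierarchy. *GandALF 2016.* arXiv:1609.04097.

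[9] M. Hannula, J. Kontinen, J. Virtema and H. Vollmer. Complexity of propositional logics in team semantics. *ACM Trans. Comput. Log.* 19, 2018. arXiv:1504.06135.

[10] L. Hella, K. Luosto, K. Sano and J. Virtema. The expressive power of modal dependence logic. *Advances in Modal Logic* 10, 2014.

[11] M. Lück. Axiomatizations of team logics. *Ann. Pure Appl. Logic* 169, 2018. arXiv:1602.05040.

[12] M. Lück. Canonical models and the complexity of modal team logic. *Log. Methods Comput. Sci.* 15, 2019. arXiv:1709.05253.

[13] M. Lück and M. Vilander. On the succinctness of atoms of dependency. *Log. Methods Comput. Sci.* 15, 2019. arXiv:1903.02344.

[14] A. A. Markov. On the inversion complexity of a system of functions. *J. ACM* 5, 1958.

[15] H. Morizumi. Limiting negations in formulas. *ICALP 2009.*

[16] L. J. Stockmeyer. *The complexity of decision problems in automata theory and logic.* PhD thesis, MIT, 1974.

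[17] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC 1973.*

[18] J. Väänänen. *Dependence Logic.* Cambridge University Press, 2007.
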